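# Private Second-Order Stationary Points at Optimal Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Talwar (2024) privately find a second-order stationary point (SOSP) at the rate $\tilde O(n^{-1/3}+(\sqrt d/n\epsilon)^{1/2})$, matching the first-order bound known at the time. We ask whether second-order stationarity stays free when the rate does not depend on $d$. In that regime, the noise of a single step can be far larger than any neighborhood on which Hessian Lipschitzness is informative.

We show that it does. Under only an upper bound $\tau$ on the trace of the Hessian, a random iterate of ordinary private gradient descent is an $\tilde O((\sqrt\tau/n\epsilon)^{1/2})$-SOSP of the empirical loss. For a bounded loss whose Hessian has Frobenius norm at most $K$, a smoothed variant achieves $\tilde O((K/n\epsilon)^{1/3})$. Both rates are optimal up to logarithms, even for first-order points, so the first- and second-order minimax rates coincide on these classes. For the population loss with $\tau=O(1)$ we obtain $\tilde O(n^{-1/3}+(n\epsilon)^{-1/2}+\sqrt{\log(2d)/n})$.

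## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a trained model reveals about any one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in S]+\delta$$
for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

Given $\mathcal D=(z_1,\dots,z_n)$ and a non-convex loss $f(x;z)$ on $\mathbb R^d$, we consider the empirical and population objectives
$$F_{\mathcal D}(x)=\frac1n\sum_{i=1}^n f(x;z_i),\qquad F_{\mathcal P}(x)=\mathbb E_{z\sim\mathcal P}f(x;z).$$
In the population case the records are drawn i.i.d. from $\mathcal P$.

General guarantees for private stationary points deteriorate with $\sqrt d/(n\epsilon)$, and become vacuous for large models. For first-order points, assumptions on the Hessian spectrum can remove this dependence (Song et al., 2021; Zhang et al., 2024). The noise is then long, but it points mostly in harmless directions.

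Long noise is a more serious obstacle for second-order points. The usual escape arguments approximate the loss by a quadratic on a small ball around a saddle, and here the iterates leave that ball in one step.

### 1.1 Our Main Result

**Definition 1.1** (Nesterov and Polyak, 2006). A point $x$ is an $\alpha$-first-order stationary point ($\alpha$-FOSP) of $F$ if $\|\nabla F(x)\|\le\alpha$. If $F$ is $\rho$-Hessian Lipschitz, $x$ is an $\alpha$-SOSP when in addition $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,I$.

Liu and Talwar (2024) find an $\alpha$-SOSP of $F_{\mathcal P}$ with
$$\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{1/2}\Big),$$
which is the first-order rate of Arora et al. (2023). Their suggestion that second-order stationarity is free rests on this agreement of two upper bounds. We ask: *is it still free when first-order points can be found at a rate independent of $d$, and can this be proved for the optimal rates?*

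The answer is yes under either of two conditions. The table omits logarithms and the other problem parameters.

| Condition on the objective | Optimal empirical rate, for FOSP and SOSP | Additional terms in our population bound |
|---|---|---|
| $\operatorname{tr}\nabla^2F\le\tau$ | $(\sqrt\tau/n\epsilon)^{1/2}$ | $(\sqrt\tau/n)^{1/3}+\sqrt{\log(2d)/n}$ |
| $\lVert\nabla^2F\rVert_{\mathrm F}\le K$, bounded range | $(K/n\epsilon)^{1/3}$ | $(K/n)^{1/4}+\sqrt{\log(2d)/n}$ |

The precise statements are Theorems 3.12 and 3.13. The lower bounds hold for all DP algorithms, and also for the population problem. In the first row they hold even for convex losses.

The trace condition is one-sided, and it concerns only the averaged objective. It implies no low-rank structure. For example, for $d\ge3$ the Hessian of $(1+\|x\|^2)^{-1/2}$ has nonpositive trace everywhere and equals $-I$ at the origin.

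Generalized linear models (GLMs) with bounded features and a smooth link have $\tau=O(1)$. For them, Arora et al. (2023) obtain the dimension-free first-order privacy term $(n\epsilon)^{-2/5}$. Lowy et al. (2024) improve this to $(n\epsilon)^{-3/7}$, also for SOSPs, in exponential time. We obtain the empirical SOSP rate $(n\epsilon)^{-1/2}$ in polynomial time.

### 1.2 Overview of Techniques

A trace bound says that Gaussian noise raises the loss only slightly on average. This quickly gives the first-order guarantee. The second-order guarantee takes three steps.

First, a direction of negative curvature survives the noise unless the loss decreases. The slack in the trace condition is a nonnegative function, and a nonnegative function cannot have a very negative second difference at a point where it is small.

Second, this direction stays nearly the *most* negative one. Otherwise the smallest eigenvalue would keep decreasing, which a telescoping sum rules out.

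Third, these two facts already force coupled trajectories to separate exponentially. The rest of the Hessian may change arbitrarily between steps. The coupling is in the style of Jin et al. (2017), and we control the resulting matrix product with a version of the noncommutative union bound (Sen, 2012; Gao, 2015).

**The Frobenius condition.** Here noise can raise the loss substantially. We therefore descend on a Gaussian smoothing of the loss, and reduce the smoothing variance by exactly the variance of the privacy noise added. The same escape theorem then gives an SOSP of a smoothed loss. To return to the original loss, we prove that concentration of the gradient forces concentration of the Hessian in operator norm.

### 1.3 Other Related Work

Dimension-dependent private SOSP bounds appear in Ganesh et al. (2023), Lowy et al. (2024), Tao et al. (2025) and, for minimax problems, Xu et al. (2026).

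The closest first-order result we know is by Zhang et al. (2024). They obtain the rate $(\sqrt{\operatorname{tr}H}/n\epsilon)^{1/2}$, up to logarithms, when a single matrix satisfies $-H\preceq\nabla^2F_{\mathcal D}\preceq H$ everywhere. Song et al. (2021) give rank-dependent first-order bounds for GLMs, and Ma et al. (2022) use a trace bound for convex losses. Our main contribution is the second-order guarantee.

Without privacy, Jin et al. (2017, 2021) analyze perturbations of small norm. Zhang et al. (2017) and Chen et al. (2020) bound second-order hitting times of Langevin dynamics, with polynomial dependence on $d$. Chen et al. assume a bound on the sum of the positive Hessian eigenvalues, but still scale the noise by $d^{-3/2}$. Decreasing smoothing schedules are familiar from graduated optimization (Hazan et al., 2016).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. A $C^2$ function is $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz if its value, gradient and Hessian have Lipschitz constants $G$, $M$ and $\rho$.

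We may assume $M^2\le2G\rho$. Indeed, let $\lambda\ne0$ be a Hessian eigenvalue at $x$ with unit eigenvector $u$. Comparing the directional derivatives at $x\pm hu$ gives $2G\ge2h|\lambda|-\rho h^2$, and we take $h=|\lambda|/\rho$. In particular, every point is a $2G$-SOSP.

The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides logarithms of $n,1/\epsilon,1/\delta$, and of $G,M,\rho,B,\tau,K$ and their reciprocals. **It never hides dependence on $d$.**

For $v\ge0$, let $Q_vF(x)=\mathbb EF(x+\sqrt v\,\xi)$ with $\xi\sim\mathcal N(0,I_d)$. This operator preserves the three Lipschitz constants. The heat equation gives
$$Q_vF-F=\frac12\int_0^vQ_w(\operatorname{tr}\nabla^2F)\,dw.\tag{1}$$

### 2.1 Other Techniques

**Theorem 2.1** (Bun and Steinke, 2016). Adding $\mathcal N(0,sI)$ to a statistic of sensitivity $\Delta$ satisfies $\Delta^2/(2s)$-zero-concentrated DP (zCDP). These parameters add under adaptive composition. A $\kappa$-zCDP algorithm has KL divergence at most $\kappa$ on neighboring inputs, and is $(\kappa+2\sqrt{\kappa\log(1/\delta)},\delta)$-DP.

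**Theorem 2.2** (Matrix Hoeffding; Tropp, 2012). If $X_1,\dots,X_n$ are independent, centered, symmetric $d\times d$ matrices of norm at most $b$, then
$$\Pr\Big[\Big\|\frac1n\sum_iX_i\Big\|\ge t\Big]\le2d\,e^{-nt^2/(8b^2)}.$$

We also use the Gaussian Poincaré inequality: $\operatorname{Var}h(\xi)\le\mathbb E\|\nabla h(\xi)\|^2$ for Lipschitz $h$.

## 3 SOSP

Let the target $F$ be either $F_{\mathcal D}$ or $F_{\mathcal P}$.

**Assumption 3.1.** Every $f(\cdot;z)$ is $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz. A public point $x_0$ is given, and one of the following holds, with known positive parameters.

- **(Tr)** $\operatorname{tr}\nabla^2F(x)\le\tau$ for all $x$, and $F(x_0)-\inf F\le B$.
- **(Fr)** $\|\nabla^2F(x)\|_{\mathrm F}\le K$ for all $x$, and $\sup F-\inf F\le B$.

Throughout, $\eta=1/M$. We use the following standard descent inequality.

**Lemma 3.2.** If $U$ is $M$-smooth, then for all $x,g$,
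$$U(x-\eta g)\le U(x)-\tfrac\eta2\|\nabla U(x)\|^2+\tfrac\eta2\|g-\nabla U(x)\|^2.$$

*Proof.* Smoothness bounds the left side by $U(x)-\eta\langle\nabla U(x),g\rangle+\frac\eta2\|g\|^2$. Complete the square. ∎

### 3.1 Escaping Saddle Points under Large Noise

Fix $s>0$. Let $U_k,V_k$, for $k\ge0$, be deterministic $M$-smooth and $\rho$-Hessian Lipschitz functions that vanish identically for $k\ge N$. Assume that, pointwise,
$$\psi_k:=U_k-Q_sU_{k+1}\ge0\qquad\text{for all }k.\tag{2}$$
In particular every $U_k$ is nonnegative. The iteration descends on $V_k$, while stationarity is measured for $U_k$:
$$g_k=\nabla V_k(x_k),\qquad y_k=x_k-\eta g_k,\qquad x_{k+1}=y_k+\sqrt s\,\xi_k,\tag{3}$$
where the $\xi_k$ are independent standard Gaussians.

As in Liu and Talwar (2024), we measure the error in both the gradient and the Hessian:
$$e_k=\max\Big\{\|\nabla(V_k-U_k)(x_k)\|,\ \frac1\rho\|\nabla^2(V_k-U_k)(x_k)\|^2\Big\}.$$
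Put $\Phi=U_0(x_0)$ and $\mathcal E=\sum_k\mathbb Ee_k^2$.

**Theorem 3.3.** For $\alpha>0$, let $\ell=\log(e+\alpha/(\rho s))$. Then
$$\sum_{k=0}^{N-1}\Pr[x_k\text{ is not an }\alpha\text{-SOSP of }U_k]\le O\Big(\ell^4\,\frac{M\Phi+\mathcal E}{\alpha^2}\Big).$$

The theorem places no upper bound on $s$ or $d$. We state the steps of its proof here and prove them in Appendix A. The first step gives a budget to which every failure will be charged.

**Lemma 3.4.** Let $b_k=\mathbb E[\eta\|g_k\|^2+\eta e_k^2+\psi_k(y_k)]$. Then
$$\sum_k\mathbb E\|\nabla U_k(x_k)\|^2\le2M\Phi+\mathcal E,\qquad \sum_kb_k\le\Psi:=4\Phi+5\eta\mathcal E.$$

Let $\beta=\sqrt{\rho\alpha}$. The curvature condition is automatic if $\beta\ge M$, so assume $\beta<M$. Set
$$m=\Big\lceil\frac{5\ell}{\eta\beta}\Big\rceil,\qquad t=\eta m\in\Big[\frac{5\ell}\beta,\frac{6\ell}\beta\Big],\qquad r=\frac1{1024\rho t},$$
and define
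$$L_k=\max\{\beta,-\lambda_{\min}(\nabla^2U_k(x_k))\},\qquad\mathcal B_k=\{L_k>\beta\},\qquad p_k=\Pr[\mathcal B_k],\qquad S=\sum_{k<N}p_k.$$

For the window of $m$ steps starting at $k$, let $u$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2U_k(x_k)$. For $i\ge k$ let $a_i=-u^\top\nabla^2U_i(x_i)u$, suppressing the dependence on $k$. Define
$$R_k=\eta\sum_{i=k}^{k+m-1}(\|g_i\|+e_i),\qquad Z_k=\eta\sum_{i=k+1}^{k+m-1}(L_i-a_i),\qquad\Delta_k=\sum_{i=k}^{k+m-1}b_i.$$
The length $R_k$ does not include the noise, and $Z_k\ge0$. Cauchy–Schwarz and Lemma 3.4 give
$$\mathbb ER_k^2\le2t\Delta_k,\qquad\sum_k\Delta_k\le m\Psi.\tag{4}$$

Negative curvature along $u$ persists on average.

**Lemma 3.5.** For $k\le i<k+m$, we have $\mathbb E[\mathbf 1_{\mathcal B_k}(a_k-a_i)]\le\rho rp_k+3\Delta_k/r^2$.

On average over the windows, $u$ also stays nearly extremal.

**Lemma 3.6.** $\sum_{k<N}\mathbb E[\mathbf 1_{\mathcal B_k}Z_k]\le S/1024+3tm\Psi/r^2$.

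The next lemma takes the place of the usual comparison with a fixed Hessian.

**Lemma 3.7.** Let $0\preceq C_1,\dots,C_j\preceq I$ and let $u$ be a unit vector. Then
$$u^\top C_j\cdots C_1u\ge1-\Big(\sum_{i=1}^ju^\top(I-C_i)u\Big)^{1/2}.$$

Applying it to two coupled runs gives the escape estimate.

**Lemma 3.8.** $p_k/2\le8\,\mathbb E[\mathbf 1_{\mathcal B_k}Z_k]+4t\Delta_k/r^2$.

### 3.2 Main Algorithm

For a privacy level $\mu>0$, define
$$\gamma(\mu)=\Big(\frac{G\sqrt{B\tau}}{n\mu}\Big)^{1/2}\ \text{ under (Tr)},\qquad\gamma(\mu)=\Big(\frac{GBK}{n\mu}\Big)^{1/3}\ \text{ under (Fr)}.$$

> **Algorithm 1: Private gradient descent with optional smoothing**
>
> **Input:** $\mathcal D$, $x_0$, $\mu$, and the parameters of Assumption 3.1.
>
> 1. Set $\gamma=\gamma(\mu)$, $N=\lceil MB/\gamma^2\rceil$ and $s=4G^2B/(Mn^2\mu^2\gamma^2)$.
> 2. Set $v_k=0$ under (Tr), and $v_k=(N-1-k)s$ under (Fr).
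> 3. For $k=0,\dots,N-2$, draw $\xi_k\sim\mathcal N(0,I)$ and set
> $$x_{k+1}=x_k-\eta\nabla Q_{v_k}F_{\mathcal D}(x_k)+\sqrt s\,\xi_k.$$
> 4. Draw $k$ uniformly from $\{0,\dots,N-1\}$, and draw $\zeta\sim\mathcal N(0,I)$.
>
> **Return:** $\hat x=x_k+\sqrt{v_k}\,\zeta$.

Under (Tr), this is ordinary private gradient descent. It computes no Hessians and never tests for a saddle.

**Lemma 3.9.** The sequence $(x_0,\dots,x_{N-1})$, and hence $\hat x$, is $\mu^2/2$-zCDP.

Privacy also controls the difference between empirical and population derivatives.

**Lemma 3.10.** Let $\mathcal D\sim\mathcal P^n$ and $W_k=Q_{v_k}(F_{\mathcal D}-F_{\mathcal P})$. For every $k<N$,
$$\mathbb E\Big[\|\nabla W_k(x_k)\|^2+\frac{\|\nabla^2W_k(x_k)\|^4}{\rho^2}\Big]\le O\Big(G^2\Big(\mu^2+\frac{\log(2d)}n\Big)\Big).$$

Under (Fr), the next lemma justifies the final perturbation.

**Lemma 3.11.** Suppose $F$ is $\rho$-Hessian Lipschitz and $\|\nabla^2F\|_{\mathrm F}\le K$ everywhere. Let $0\le v\le\bar v$ with $\bar v>0$, and let $y=x+\sqrt v\,\zeta$. Then
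$$\mathbb E\|\nabla F(y)-\nabla Q_vF(x)\|^2\le K^2\bar v,$$
$$\mathbb E\|\nabla^2F(y)-\nabla^2Q_vF(x)\|^4\le O\Big(\rho^2K^2\bar v\,\log^2\Big(e+\frac K{\rho\sqrt{\bar v}}\Big)\Big).$$

Together with Theorem 3.3, these lemmas give the main result.

**Theorem 3.12.** Let $0<\epsilon\le1$ and $0<\delta\le1/e$. For a suitable $\mu$, Algorithm 1 is $(\epsilon,\delta)$-DP. Under Assumption 3.1, with probability at least $0.9$ it returns an $\tilde O(\alpha)$-SOSP of $F$, with $\alpha$ as follows.

For $F=F_{\mathcal D}$,
$$\alpha=\Big(\frac{G\sqrt{B\tau}}{n\epsilon}\Big)^{1/2}\ \text{ under (Tr)},\qquad\alpha=\Big(\frac{GBK}{n\epsilon}\Big)^{1/3}\ \text{ under (Fr)}.$$

For $F=F_{\mathcal P}$,
$$\alpha=\Big(\frac{G\sqrt{B\tau}}{n\epsilon}\Big)^{1/2}+\Big(\frac{G^2\sqrt{B\tau}}n\Big)^{1/3}+G\sqrt{\frac{\log(2d)}n}\quad\text{under (Tr)},$$
$$\alpha=\Big(\frac{GBK}{n\epsilon}\Big)^{1/3}+\Big(\frac{G^2BK}n\Big)^{1/4}+G\sqrt{\frac{\log(2d)}n}\quad\text{under (Fr)}.$$

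The privacy terms, which equal $\gamma(\epsilon)$, are already necessary for first-order points.

**Theorem 3.13.** There is an absolute constant $c>0$ with the following property. Fix the parameters of Assumption 3.1, with $K\le\rho B/G$ in case (Fr). Let $\epsilon\le1$ and $\delta\le1/n$, and let $n\epsilon$ be sufficiently large in terms of the fixed parameters.

Then there are a dimension and a loss for which no $(\epsilon,\delta)$-DP algorithm finds a $c\gamma(\epsilon)$-FOSP with probability $0.9$ on every instance satisfying the assumption. This holds for both $F_{\mathcal D}$ and $F_{\mathcal P}$. Under (Tr), the loss can be taken convex.

**Remark 3.14.** Under (Fr), each smoothed gradient can be replaced by an average of $\nabla F_{\mathcal D}$ over $J$ fresh Gaussian perturbations. The sensitivity, and hence the privacy guarantee, is unchanged. By convexity and the chain rule, the KL divergence between the two trajectory laws is at most
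$$\frac{(N-1)\eta^2G^2}{2sJ}\le\frac{n^2\mu^2}{8J}.$$
By Pinsker's inequality, $J=O(1+n^2\mu^2)$ changes the success probability by at most $0.01$. Both versions therefore use polynomially many gradient evaluations.

## 4 Discussion

Under either Hessian condition, the dimension-free minimax rates for private empirical first- and second-order stationarity agree up to logarithms. Under the trace condition, ordinary private gradient descent attains this rate, and convexity would not improve it.

Several points remain unresolved. We have not shown that the population sampling terms are optimal, so our population bounds are tight only when the privacy term dominates. The lower bounds let $d$ grow with $n\epsilon$, and they do not settle the dimension-dependent problem. In particular, when $\tau$ is of order $Md$, existing dimension-dependent bounds can be better than ours. Finally, Algorithm 1 makes many passes over the data. We do not know whether the same rates are attainable in one pass.

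## References

- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA, 2017.
- X. Chen, S. Du, X. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. JMLR, 2020.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited. NeurIPS, 2023.
- J. Gao. Quantum union bounds for sequential projective measurements. Physical Review A, 2015.
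- E. Hazan, K. Levy, S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. ICML, 2016.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning. JACM, 2021.
- D. Liu, K. Talwar. Adaptive batch size for privately finding second-order stationary points. arXiv, 2024.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML, 2024.
- Y.-A. Ma, T. Marinov, T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836, 2022.
- Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Mathematical Programming, 2006.
- P. Sen. Achieving the Han–Kobayashi inner bound for the quantum interference channel. ISIT, 2012.
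- S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
- Y. Tao, Z. Zhang, D. Yu, X. Cheng, F. Dressler, D. Wang. Second-order convergence in private stochastic non-convex optimization. arXiv:2505.15647, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- D. Xu, Y. Tao, M. Ding, C. Fan, D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.
- L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: private fine-tuning of language models without backpropagation. ICML, 2024.
- Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. COLT, 2017.

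## A Omitted Proofs of Subsection 3.1

Write $\mathbb E_k$ for expectation conditional on $\xi_0,\dots,\xi_{k-1}$. All the functions grow at most quadratically and the iterates have all moments, so the expectations below are finite.

### A.1 Proof of Lemma 3.4

We have $\mathbb E_kU_{k+1}(x_{k+1})=U_k(y_k)-\psi_k(y_k)$. Apply Lemma 3.2, take expectations and sum over $k$. Since $U_N=0$,
$$\sum_k\mathbb E\Big[\frac\eta2\|\nabla U_k(x_k)\|^2+\psi_k(y_k)\Big]\le\Phi+\frac\eta2\mathcal E.$$
The first claim follows from $\psi_k\ge0$. For the second, use $\|g_k\|^2\le2\|\nabla U_k(x_k)\|^2+2e_k^2$ to obtain
$$\sum_kb_k\le4\Big(\Phi+\frac\eta2\mathcal E\Big)+3\eta\mathcal E=\Psi.\qquad∎$$

### A.2 Proof of Lemma 3.5

Condition on the history up to $x_k$, which fixes $u$. For a function $U$, put
$$c_U(x)=\frac{2U(x)-U(x+ru)-U(x-ru)}{r^2}.$$
If $U$ is $\rho$-Hessian Lipschitz, Taylor's theorem applied to $U$ and to $\nabla U$ gives
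$$|c_U(x)+u^\top\nabla^2U(x)u|\le\rho r/3,\qquad\|\nabla c_U(x)\|\le\rho.\tag{5}$$
Since $\psi_j\ge0$ everywhere, we also have $c_{\psi_j}(x)\le2\psi_j(x)/r^2$.

The map $U\mapsto c_U$ is linear and commutes with $Q_s$. Hence for $j\ge k$,
$$\mathbb E_jc_{U_{j+1}}(x_{j+1})=c_{U_j}(y_j)-c_{\psi_j}(y_j)\ge c_{U_j}(x_j)-\rho\eta\|g_j\|-\frac{2\psi_j(y_j)}{r^2}.$$
Multiply by $\mathbf 1_{\mathcal B_k}$, take expectations and sum over $k\le j<i$. Using (5) at both endpoints,
$$\mathbb E[\mathbf 1_{\mathcal B_k}(a_k-a_i)]\le\frac23\rho rp_k+\rho\,\mathbb E[\mathbf 1_{\mathcal B_k}R_k]+\frac{2\Delta_k}{r^2}.$$
Now $R_k\le r/3+3R_k^2/(4r)$. By (4), the middle term is at most $\rho rp_k/3+3\rho t\Delta_k/(2r)$. The claim follows because $3\rho tr/2\le1$. ∎

### A.3 Proof of Lemma 3.6

On $\mathcal B_k$ we have $a_k=L_k$. Off $\mathcal B_k$ we have $L_{k+j}\ge\beta=L_k$. Thus for $1\le j<m$,
$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal B_k}(L_{k+j}-a_{k+j})]&=\mathbb E[\mathbf 1_{\mathcal B_k}(L_{k+j}-L_k)]+\mathbb E[\mathbf 1_{\mathcal B_k}(a_k-a_{k+j})]\\&\le\mathbb E[L_{k+j}-L_k]+\rho rp_k+3\Delta_k/r^2.\end{aligned}$$
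Every $L_i$ is at least $\beta$, with equality for $i\ge N$. Therefore $\sum_{k<N}(L_{k+j}-L_k)\le0$ for each $j$.

Sum the displayed inequality over $k$ and $j$, and multiply by $\eta$. By (4), the result is at most $t\rho rS+3tm\Psi/r^2$. Finally, $t\rho r=1/1024$. ∎

### A.4 Proof of Lemma 3.7

Let $w_0=u$, $w_i=C_iw_{i-1}$ and $\chi_i=u^\top(I-C_i)u$. We have $0\preceq I-C_i\preceq I-C_i^2$. Cauchy–Schwarz for the form $I-C_i$ therefore gives
$$u^\top(w_{i-1}-w_i)=u^\top(I-C_i)w_{i-1}\le\sqrt{\chi_i}\,\sqrt{\|w_{i-1}\|^2-\|w_i\|^2}.$$
Sum over $i$ and apply Cauchy–Schwarz again. The squared norms telescope to at most $1$, so $1-u^\top w_j\le\sqrt{\sum_i\chi_i}$. ∎

### A.5 Proof of Lemma 3.8

Let $\theta=\min\{r,\sqrt s\}$. Construct a second run $\tilde x$ of (3) that agrees with $x$ through time $k$, has $\tilde x_{k+1}=x_{k+1}+\theta u$, and uses the same noise afterwards. Let $\tilde R_k$ be its value of $R_k$.

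Given the history up to $x_k$, the second run is obtained by shifting $\xi_k$ by a vector of length at most $1$. The two conditional laws are thus within total variation distance $1/2$. Consequently,
$$\Pr[\mathcal B_k,\ \tilde R_k>r]\le\Pr[R_k>r]+p_k/2.\tag{6}$$

We claim that the following three conditions cannot all hold:
$$R_k\le r,\qquad\tilde R_k\le r,\qquad Z_k\le1/8.\tag{7}$$
Suppose they do, and put $w_i=\tilde x_i-x_i$. The common noise cancels in this difference, so
$$\|w_i\|\le\theta+R_k+\tilde R_k\le3r\qquad(k<i\le k+m).\tag{8}$$

For $k<i<k+m$ we have $w_{i+1}=(I-\eta H_i)w_i$, where $H_i=\int_0^1\nabla^2V_i(x_i+\lambda w_i)\,d\lambda$. By (8) and the definition of $e_i$,
$$\|H_i-\nabla^2U_i(x_i)\|\le h_i:=\sqrt{\rho e_i}+\tfrac32\rho r.$$
Thus $-(L_i+h_i)I\preceq H_i\preceq MI$. The matrices
$$C_i=\frac{I-\eta H_i}{1+\eta(L_i+h_i)}$$
satisfy $0\preceq C_i\preceq I$ and $u^\top(I-C_i)u\le\eta(L_i-a_i+2h_i)$. By Cauchy–Schwarz and (7),
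$$\sum_iu^\top(I-C_i)u\le Z_k+2\sqrt{t\rho R_k}+3t\rho r\le\frac18+\frac1{16}+\frac3{1024}<\frac14.$$
Since $w_{k+1}=\theta u$ and $L_i\ge\beta$, Lemma 3.7 gives
$$\|w_{k+m}\|\ge\frac\theta2(1+\eta\beta)^{m-1}\ge\frac\theta2e^{2\ell}.$$
The last step uses $\eta\beta\le1$ and $m-1\ge4\ell/(\eta\beta)$.

For every $b\ge0$ we have $(e+b^2)^2>6\max\{1,b\}$. Take $b=\sqrt{\alpha/(\rho s)}$, which is at least $r/\sqrt s$. Then
$$\|w_{k+m}\|>3\theta\max\{1,r/\sqrt s\}=3r,$$
contradicting (8).

Some condition in (7) therefore fails. By (6),
$$p_k\le\Pr[\mathcal B_k,\ Z_k>1/8]+2\Pr[R_k>r]+p_k/2.$$
Markov's inequality and (4) finish the proof. ∎

### A.6 Proof of Theorem 3.3

By Lemma 3.4, the expected number of iterates with $\|\nabla U_k(x_k)\|>\alpha$ is at most $(2M\Phi+\mathcal E)/\alpha^2$.

The expected number violating the curvature condition is $S$. Sum Lemma 3.8 over $k<N$, and use Lemma 3.6 and (4):
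$$\frac S2\le\frac S{128}+\frac{28tm\Psi}{r^2}.$$
Since $m=Mt$, $r=1/(1024\rho t)$ and $t\le6\ell/\sqrt{\rho\alpha}$,
$$S=O(\rho^2t^4M\Psi)=O\big(\ell^4(M\Phi+\mathcal E)/\alpha^2\big).\qquad∎$$

## B Proofs of Subsection 3.2

### B.1 Proof of Lemma 3.9

Each $Q_{v_k}f(\cdot;z)$ is $G$-Lipschitz, so each update has sensitivity $2G/(Mn)$. There are $N-1\le MB/\gamma^2$ updates. By Theorem 2.1, the total zCDP parameter is at most
$$\frac{MB}{\gamma^2}\cdot\frac{2G^2}{M^2n^2s}=\frac{\mu^2}2.\qquad∎$$

### B.2 Proof of Lemma 3.10

We use the mutual-information argument of Xu and Raginsky (2017). Independence of the records, the chain rule and Lemma 3.9 give
$$I(\mathcal D;x_k)\le\sum_iI(z_i;x_k\mid z_{-i})\le n\mu^2/2.$$

For fixed $x$, the matrix $\nabla^2W_k(x)$ is an average of independent centered matrices of norm at most $2M$. Integrating the tail in Theorem 2.2 gives
$$\mathbb E\exp\Big(\frac{n\|\nabla^2W_k(x)\|^2}{64M^2}\Big)\le1+2d.$$
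The Donsker–Varadhan inequality states that $\mathbb E_Ph\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^h$. Apply it to the joint law of $(\mathcal D,x_k)$ and the product of its marginals:
$$\mathbb E\|\nabla^2W_k(x_k)\|^2\le64M^2\Big(\frac{\mu^2}2+\frac{\log(1+2d)}n\Big).$$

The same argument applies to the symmetric $(d+1)\times(d+1)$ dilation of the gradient, with $G$ in place of $M$. Finally, use $\|\nabla^2W_k\|^4\le4M^2\|\nabla^2W_k\|^2$ and $M^4/\rho^2\le4G^2$. ∎

### B.3 Proof of Lemma 3.11

For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The Poincaré inequality, applied to each coordinate, gives
$$\operatorname{Var}\nabla F(z+\sqrt w\,\xi)\le wK^2\qquad\text{for all }z,w.\tag{9}$$
This proves the first claim. For the second, assume $v>0$.

*Step 1: a bound on third derivatives.* Fix a unit vector $u$ and $w>0$, and let $h=\nabla^2F(\cdot)u$. For any $b>0$, the field $h$ is uniformly within $\rho b/2$ of $(\nabla F(\cdot+bu)-\nabla F(\cdot))/b$. By (9),
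$$\sqrt{\operatorname{Var}h(z+\sqrt w\,\xi)}\le\inf_{b>0}\Big(\frac{2K\sqrt w}b+\frac{\rho b}2\Big)=2(\rho K\sqrt w)^{1/2}.$$

Let $T_j=\partial_j\nabla^2Q_wF(z)$. Gaussian integration by parts gives $T_ju=w^{-1/2}\mathbb E[\xi_jh(z+\sqrt w\,\xi)]$. The coordinates $\xi_j$ are orthonormal and centered, so Bessel's inequality yields
$$\sum_j\|T_ju\|^2\le\frac1w\operatorname{Var}h(z+\sqrt w\,\xi)\le\frac{4\rho K}{\sqrt w}.$$
This holds for every $u$, so at every point $z$,
$$\sum_jT_j^2\preceq\frac{4\rho K}{\sqrt w}I.\tag{10}$$

*Step 2: matrix moments.* We use the trace-moment calculation behind the noncommutative Khintchine inequality. Let $\mathsf W_t$ be a standard Brownian motion and set
$$X_t=\nabla^2Q_{v-t}F(x+\mathsf W_t)-\nabla^2Q_vF(x),\qquad0\le t\le v.$$
This is a bounded continuous martingale, and $X_v$ has the law of the matrix in the lemma. For $t<v$ it satisfies $dX_t=\sum_jT_j\,d\mathsf W_{t,j}$, with $T_j$ evaluated at $w=v-t$ and $z=x+\mathsf W_t$.

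Let $m_p(t)=\mathbb E\operatorname{tr}X_t^{2p}$. Since $X_t$ is the centered version of a matrix with Frobenius norm at most $K$, we have $m_1(t)\le K^2$. For symmetric $X,T$ and integers $a,b\ge0$ with $a+b$ even,
$$\operatorname{tr}(X^aTX^bT)\le\operatorname{tr}(X^{a+b}T^2),$$
as one sees by diagonalizing $X$ and applying the weighted AM–GM inequality. Itô's formula and (10) therefore give, for $p\ge2$,
$$m_p'(t)=p\sum_j\sum_{a=0}^{2p-2}\mathbb E\operatorname{tr}(X_t^aT_jX_t^{2p-2-a}T_j)\le p(2p-1)\frac{4\rho K}{\sqrt{v-t}}\,m_{p-1}(t).$$

Put $A(t)=\int_0^t4\rho K(v-t')^{-1/2}dt'$, which is at most $\nu^2:=8\rho K\sqrt{\bar v}$. Induction on $p$ gives
$$m_p(t)\le K^2p\,(2p-1)!!\,A(t)^{p-1}\le(K/\nu)^2(2p\nu^2)^p.$$
By continuity this also holds at $t=v$. Take $p=\lceil2\log(e+K/\nu)\rceil$. Then
$$\mathbb E\|X_v\|^4\le m_p(v)^{2/p}\le4e^2p^2\nu^4,$$
which is the claimed bound. ∎

### B.4 Proof of Theorem 3.12

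For $k<N$, take $V_k=Q_{v_k}F_{\mathcal D}$ and
$$U_k=\begin{cases}F-\inf F+(N-1-k)s\tau/2&\text{under (Tr)},\\ Q_{v_k}F-\inf F&\text{under (Fr)}.\end{cases}$$
Set both to zero for $k\ge N$. For $k<N-1$, condition (2) follows from (1) under (Tr), and from $Q_sQ_v=Q_{s+v}$ under (Fr). For $k=N-1$ it follows from $U_{N-1}\ge0$.

The total noise variance satisfies
$$(N-1)s\le\bar v:=\frac{4G^2B^2}{n^2\mu^2\gamma^4}=\begin{cases}4B/\tau&\text{under (Tr)},\\4\gamma^2/K^2&\text{under (Fr)}.\end{cases}$$
Hence $\Phi\le3B$ in both cases, and $M\Phi/N\le3\gamma^2$.

Let $\bar e^2=0$ in the empirical case, where every $e_k$ vanishes. Let $\bar e^2=G^2(\mu^2+\log(2d)/n)$ in the population case. Apply Theorem 3.3 conditionally on $\mathcal D$, and in the population case average over $\mathcal D$ using Lemma 3.10. For uniform $k$ and any $0<a\le2G$,
$$\Pr[x_k\text{ is not an }(a/4)\text{-SOSP of }Q_{v_k}F]\le\tilde O\Big(\frac{\gamma^2+\bar e^2}{a^2}\Big).\tag{11}$$
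The hidden factor is $O(\log^4(e+G/(\rho s)))$.

Under (Tr), we have $\hat x=x_k$ and $Q_{v_k}F=F$. Under (Fr), Lemma 3.11 and Markov's inequality show that, except with probability $\tilde O(\gamma^2/a^2)$,
$$\|\nabla F(\hat x)-\nabla Q_{v_k}F(x_k)\|\le\frac a2,\qquad\|\nabla^2F(\hat x)-\nabla^2Q_{v_k}F(x_k)\|\le\frac{\sqrt{\rho a}}2.$$
In either case, the right side of (11) bounds the probability that $\hat x$ is not an $a$-SOSP of $F$. Since every point is a $2G$-SOSP, it follows that $\hat x$ is an $\tilde O(\gamma+\bar e)$-SOSP with probability at least $0.9$.

Let $\mu_0=\epsilon/(2\sqrt{\log(1/\delta)})$. By Lemma 3.9 and Theorem 2.1, every $\mu\le\mu_0$ gives $(\epsilon,\delta)$-DP. In the empirical case, take $\mu=\mu_0$.

In the population case, let $\mu_*$ solve $G\mu_*=\gamma(\mu_*)$, and take $\mu=\min\{\mu_0,\mu_*\}$. Then
$$G\mu\le\gamma(\mu)=\max\{\gamma(\mu_0),\gamma(\mu_*)\}.$$
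Solving gives $\gamma(\mu_*)=(G^2\sqrt{B\tau}/n)^{1/3}$ under (Tr), and $\gamma(\mu_*)=(G^2BK/n)^{1/4}$ under (Fr). ∎

## C Lower Bounds

As in Arora et al. (2023), we reduce from mean estimation. We take the dimension as large as the Hessian condition allows. The following lemma is a standard fingerprinting argument (Dwork et al., 2015; Bun et al., 2017), proved here in the form we need.

Draw $p$ uniformly from $[-1,1]^d$. Under $\mathcal P_p$, a record is $0$ with probability $1-q$. Otherwise it has independent $\pm1$ coordinates with mean $p$.

**Lemma C.1.** Suppose $\epsilon\le1$, $\delta\le1/n$, $q\le1/100$ and $100qn\epsilon\le\sqrt d$. Given $n$ records from $\mathcal P_p$, no $(\epsilon,\delta)$-DP estimator $\hat\theta$ satisfies $\|\hat\theta-qp\|\le q\sqrt d/50$ with probability at least $0.89$. The probability includes the draw of $p$.

*Proof.* Suppose one does, and let $\hat p$ be the projection of $\hat\theta/q$ onto $[-1,1]^d$. Then $\mathbb E\|\hat p-p\|\le0.24\sqrt d$, so
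$$\mathbb E\langle p,\hat p\rangle\ge d/3-0.24d>0.09d.$$

Let $A_i=\mathbf 1_{z_i\ne0}\langle\hat p,z_i-p\rangle$. Differentiating the likelihood and integrating by parts in $p_j$ gives
$$\sum_i\mathbb EA_i=\sum_j\mathbb E\big[(1-p_j^2)\,\partial_{p_j}\mathbb E[\hat p_j\mid p]\big]=2\,\mathbb E\langle p,\hat p\rangle>0.18d.$$

Now condition on $z_i\ne0$. Let $A_i'=\langle\hat p',z_i-p\rangle$, where $\hat p'$ is computed with record $i$ replaced by $0$. Then $A_i'$ has mean zero and second moment at most $d$. Both $|A_i|$ and $|A_i'|$ are at most $2d$. Applying DP to the positive and negative parts gives
$$\mathbb E[A_i\mid z_i\ne0]\le(e^\epsilon-1)\sqrt d+4\delta d.$$
Hence $\sum_i\mathbb EA_i\le qn(2\epsilon\sqrt d+4\delta d)\le0.06d$, a contradiction. ∎

### C.1 Proof of Theorem 3.13

Set
$$q=\frac{\gamma(\epsilon)}{30G},\qquad d=\lceil(100qn\epsilon)^2\rceil,\qquad\omega=\frac{6Gq\sqrt d}B.$$
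As $n\epsilon\to\infty$, we have $q\to0$ and $qn\epsilon\to\infty$. We may therefore assume $q\le1/100$ and $\sqrt d\le200qn\epsilon$.

*The losses.* For $z\in\{-1,0,1\}^d$, define
$$f(x;z)=\frac G{2\omega\sqrt d}\sum_j\big(4q\log\cosh(\omega x_j)-z_j\omega x_j\big)\qquad\text{under (Tr)},$$
$$f(x;z)=\frac G{2\omega\sqrt d}\sum_j\big(4q\cos(\omega x_j)+z_j\sin(\omega x_j)\big)\qquad\text{under (Fr)}.$$
The first loss is convex. Both are affine in $z$, so $F=f(\cdot;\theta)$, where $\theta$ is the population or empirical mean of the records.

*Checking the assumption.* Suppose $\|\theta\|_\infty\le2q$. For the first loss, $\log\cosh t\ge|t|-\log2$ gives $F(0)-\inf F\le B$. For the second, $|F|\le B/2$.

In both cases $\nabla^2F$ is diagonal, with entries of magnitude at most $h=18G^2q^2/B$. Substituting the value of $q$ gives
$$dh\le\frac{18\cdot200^2}{30^4}\,\tau\le\tau\ \text{ under (Tr)},\qquad\sqrt d\,h\le\frac{18\cdot200}{30^3}\,K\le\frac K2\ \text{ under (Fr)}.$$

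Each individual loss is $G$-Lipschitz. Its smoothness constant is at most $G\omega/\sqrt d=6G^2q/B$, which is eventually below $M$. Its Hessian Lipschitz constant is at most
$$G\omega^2/\sqrt d=2G\sqrt d\,h/B.$$
Under (Tr) this is at most $2G\tau/(B\sqrt d)$, which tends to zero. Under (Fr) it is at most $GK/B\le\rho$. So Assumption 3.1 holds with $x_0=0$ for large $n\epsilon$.

*Recovering the mean.* Let $x$ be the algorithm's output. For the first loss, put $\hat\theta_j=4q\tanh(\omega x_j)$. Then $\hat\theta-\theta=2\sqrt d\,\nabla F(x)/G$.

For the second loss, write
$$w_j=\frac{2\sqrt d}G\,\partial_jF(x)=\theta_j\cos(\omega x_j)-4q\sin(\omega x_j).$$
If $|\cos(\omega x_j)|\ge1/2$, put $\hat\theta_j=4q\tan(\omega x_j)$, so that $|\hat\theta_j-\theta_j|\le2|w_j|$. Otherwise put $\hat\theta_j=0$, and note that $|w_j|\ge(2\sqrt3-1)q\ge|\theta_j|$.

For either loss, $\hat\theta$ is a function of $x$ alone, and
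$$\|\hat\theta-\theta\|\le4\sqrt d\,\|\nabla F(x)\|/G.$$
A $(Gq/400)$-FOSP therefore gives $\|\hat\theta-\theta\|\le q\sqrt d/100$.

*Conclusion.* Draw the data from $\mathcal P_p$. In the population case $\theta=qp$, so success probability $0.9$ contradicts Lemma C.1.

In the empirical case, Chebyshev's inequality shows that, except with probability $(1+10^4)/(qn)$, at most $2qn$ records are nonzero and $\|\theta-qp\|\le q\sqrt d/100$. The first event implies $\|\theta\|_\infty\le2q$. For large $n\epsilon$ the exceptional probability is below $0.01$, and we again contradict Lemma C.1. The theorem follows with $c=1/12000$. ∎
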